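# Collision-Free Tracking for All Time Below Close Packing and Applications to Lane-Free Traffic of Small Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Safe cruise controllers keep vehicles apart by making them depart from their intended motion, sometimes until they stop. We show that, for small identical vehicles in the plane, only excess density forces a substantial departure. Let every vehicle have a planned trajectory with bounded derivatives. Suppose that at each instant the density of the plans, measured at a length scale $r$, is a fixed fraction below the hexagonal packing density. If the safety distance is below a non-explicit threshold, then there are collision-free trajectories whose positions, velocities and accelerations differ from the plans by $O(r)$ for all $t\ge0$. The threshold depends neither on the number of vehicles nor on a time horizon, and the density constant is sharp. Each trajectory is computed, with finite preview, from the plans within a fixed distance. Initial states can be prescribed exactly when the plans start with a clearance and with Lipschitz relative motion. We deduce forward complete closed loops with a positive lower speed bound for the bicycle model, the exact small-vehicle capacity of sufficiently long weaving sections, and reconfiguration of labeled discs with constant stretch for every fixed positive relative clearance.

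## 1. Introduction

Automated vehicles on a lane-free road [13] must stay on the road, respect limits on speed and orientation, and avoid each other. These constraints define an open set, and a controller is safe when the closed-loop solutions remain in that set for all positive times. Karafyllis, Theodosis and Papageorgiou [8] designed decentralized controllers with this property for vehicles that have individual speed set-points and individual curved corridors. Their setting includes ramps, bottlenecks and weaving sections.

The guarantee in [8] holds for every admissible initial state, but it does not say that the vehicles do what they intend to do. The bound on the Lyapunov-like function grows with time, and convergence to the set-point is proved only for straight corridors and a common set-point. One of the simulations shows vehicles coming to a halt. This leaves a basic question: *which combinations of individual paths and speeds can be sustained forever?* Recent work gives deadlock-free rules for resolving conflicts [14], [16], and the capacity of lane-free intersections has been estimated by simulation [9]. We know of no published result that keeps every vehicle near an arbitrary plan, for all time, at densities close to the packing limit.

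We answer the question for identical vehicles that are small compared with the allowed tracking error. The first contribution is a general theorem on moving discs (Theorem 1): if the plans leave enough room at each instant separately, then they can be followed for all time. Its main features are the following.

- The plans need only have bounded derivatives. They may cross, overtake or coincide, and no periodicity or stationarity is assumed.
- The density may be any fixed fraction below hexagonal packing, which is the best possible constant.
- One vehicle size works for the whole infinite horizon and for any number of vehicles, finite or infinite.
- The error is small for every vehicle at every time, together with any prescribed number of derivatives.
- Each vehicle needs only a finite preview of the plans within a fixed distance.

The main step is an exact steering result (Theorem 2), which joins prescribed labeled motions at nearly full density.

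The second contribution concerns the vehicle model of [8]. We obtain tracking controllers with bounded inputs under which no vehicle halts (Theorem 3). We also show that, in the small-vehicle limit, weaving costs no capacity in a sufficiently long section (Theorem 4).

The results have a price. The admissible vehicle size comes from compactness arguments and should be expected to be extremely small. Unlike the controllers of [8], ours require equal sizes, a common clock and an exchange of plans, and they do not apply to every initial state.

The closest earlier results concern coordinated motion planning. Demaine et al. [5] showed that $n$ labeled unit discs can be reconfigured in a time proportional to the largest displacement ("constant stretch") if neighboring discs have a clearance of one diameter. They also showed that the stretch can be of order at least $n^{1/4}$ without clearance. Chinta, Han and Yu [3] obtained optimality guarantees with a clearance of one third of a diameter. Theorem 2 gives constant stretch for every positive relative clearance, with bounds on acceleration as well (Corollary 1).

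Several ideas in the proofs come from elsewhere. Two streams can cross by forming stripes [4], [10], and we iterate this on finer and finer scales, as in convex integration [7]. Our finite-horizon step (Lemma 3) is analogous to Shnirelman's approximation [15], in dimension at least three, of Brenier's generalized flows [2]. The difficulties of relating hard discs to density constraints are discussed in [11]. Moving discs to a grid and routing a permutation there is the method of [3], [5]; we route with the Beneš network [1]. Assigning vehicles to precomputed slots is familiar from intersection control [17].

Section 2 states the general results, and Section 3 applies them to the bicycle model. Section 4 treats weaving and reconfiguration. The proofs are in Section 5, and Section 6 concludes.

**Notation.**

* $\mathbb R_+=[0,+\infty)$. The Euclidean norm is $|\cdot|$, and $e_1,e_2,\dots$ are the coordinate vectors. $B(z,\rho)$ is the closed disc with center $z$ and radius $\rho$, and $B_\rho=B(0,\rho)$.
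* For a curve $\gamma$ on an interval, $\|\gamma\|_k=\max_{0\le l\le k}\sup_t|\gamma^{(l)}(t)|$.
* Smooth means $C^\infty$; on a compact set, it means that the map has a smooth extension. A *smooth step* is a smooth non-decreasing map of a compact interval onto $[0,1]$ that is constant near both ends.
* $\nu(L)=2/(\sqrt3L^2)$ is the number of points per unit area of the hexagonal lattice with spacing $L$.

## 2. A Density Condition for Collision-Free Tracking

Fix an integer $k\ge1$. A *fleet* on an interval is a family of curves $\gamma_i$ in $\mathbb R^2$, indexed by a finite or infinite set of positive integers.

**Definition 1:** *A fleet is called*

- *$M$-regular if every $\gamma_i$ is $C^{k+1}$ and $|\gamma_i^{(l)}(t)|\le M$ for all $t$ and $l=1,\dots,k+1$;*
- *$L$-separated if $|\gamma_i(t)-\gamma_j(t)|\ge L$ for all $t$ and $i\ne j$;*
- *$M$-coherent if $|\gamma_i^{(l)}(t)-\gamma_j^{(l)}(t)|\le M|\gamma_i(t)-\gamma_j(t)|$ for all $t,i,j$ and $l=1,\dots,k$;*
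- *$(L,r)$-sparse if, for all $t$, $z\in\mathbb R^2$ and $\rho\ge0$,*

$$\#\{i:\gamma_i(t)\in B(z,\rho)\}\le\nu(L)\,\pi(\rho+r)^2.\tag{2.1}$$

We use the inequality of Groemer [6] and Oler [12]: a compact convex set with area $A$ and perimeter $P$ contains at most

$$\nu(L)A+\frac{P}{2L}+1\tag{2.2}$$

points with mutual distances at least $L$. The following facts explain condition (2.1).

**(F1)** An $L$-separated fleet is $(L,L)$-sparse, by (2.2).

**(F2)** If all positions of an $(L,r)$-sparse fleet are moved by at most $d$, the result is $(L,r+d)$-sparse.

**(F3)** If every disc of radius $r$ always contains at most $\nu(L)\pi r^2$ positions, then the fleet is $(L,r)$-sparse. This follows by integrating the bound over all centers in $B(z,\rho+r)$.

Our main result is the following.

**Theorem 1:** *Let $\eta\in(0,1)$. There is a constant $K$, depending only on $k$ and $\eta$, such that for all $M,r>0$ there exist $L_0,R>0$ with the following property. For every $L\in(0,L_0]$ and every $M$-regular, $((1+\eta)L,r)$-sparse fleet of plans $\gamma_i$ on $\mathbb R_+$, there is an $L$-separated fleet $z_i\in C^{k+1}(\mathbb R_+;\mathbb R^2)$ with*

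$$\|z_i-\gamma_i\|_k\le Kr\quad\text{for all }i.\tag{2.3}$$

*Moreover, the following can be arranged.*

*(a) The position $z_i(t)$ is determined by $t$, the parameters, and the indices and restrictions to $[t-2,t+2]\cap\mathbb R_+$ of the plans $\gamma_j$ with $|\gamma_j(t)-\gamma_i(t)|\le R$.*

*(b) If the plans are $(1+\eta)L$-separated and $M$-coherent on $[0,1]$, then $z_i=\gamma_i$ on $[0,1/2]$.*

**Discussion of Theorem 1:**

(i) The density constant is sharp. By (F1) and (F2), an $L$-separated fleet can stay within distance $r$ of the plans only if they are $(L,r+L)$-sparse.

(ii) Condition (2.1) involves one instant at a time and ignores velocities. It holds, with $r+2L$ in place of $r$, if each snapshot of the plans can be made $(1+\eta)L$-separated by displacements of at most $r$. These displacements need not even be continuous in time.

(iii) Neither $K$, $L_0$ nor $R$ depends on the fleet. By (a), the plans may be revealed online. The unit of time is arbitrary, so any positive preview suffices after a change of the constants.

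(iv) Part (b) covers, for example, any formation with relative clearance $\eta$ that initially moves by translation. No lattice structure is required.

Solutions on consecutive finite intervals cannot simply be concatenated. They may place the same vehicle at two positions about $r/L$ diameters apart, in a nearly close-packed crowd that moves in many directions. The next result removes this obstacle.

**Theorem 2:** *Let $\eta\in(0,1)$. There is a constant $K$, depending only on $k$ and $\eta$, such that for all $M,r>0$ there exists $L_0>0$ with the following property. Let $L\in(0,L_0]$, and let $(\gamma_i)$ be an $M$-regular, $((1+\eta)L,r)$-sparse fleet on $[0,1]$. Suppose that it is $(1+\eta)L$-separated and $M$-coherent on $[0,1/3]$ and on $[2/3,1]$. Then there is an $L$-separated $C^{k+1}$ fleet $(z_i)$ on $[0,1]$ that satisfies (2.3) and*

$$z_i(t)=\gamma_i(t)\quad\text{for }t\in[0,1/12]\cup[11/12,1].$$

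## 3. Lane-Free Movement with Individual Corridors and Speeds

As in [8], we use the bicycle kinematic model with the rotation rate $u_i$ and the acceleration $F_i$ as inputs:

$$\dot x_i=v_i\cos\theta_i,\qquad\dot y_i=v_i\sin\theta_i,\qquad\dot\theta_i=u_i,\qquad\dot v_i=F_i.\tag{3.1}$$

Write $z_i=(x_i,y_i)$. Each vehicle has a corridor $Y_i$, which may be any open subset of the plane. Given $v_{\max}>0$, $\varphi\in(0,\pi/2)$ and $p\ge1$, the constraints are

$$z_i\in Y_i,\quad0<v_i<v_{\max},\quad|\theta_i|<\varphi,\quad d_{i,j}:=\sqrt{(x_i-x_j)^2+p(y_i-y_j)^2}>L\quad(j\ne i).\tag{3.2}$$

For this model, Definition 1 is applied with $k=2$ to the images of the curves under $(x,y)\mapsto(x,\sqrt p\,y)$.

We say that a plan $\gamma_i$ has *margin* $\delta$ if, for all $t\ge0$, the disc $B(\gamma_i(t),\delta)$ lies in $Y_i$ and the disc $B(\dot\gamma_i(t),\delta)$ lies in the open sector of velocities allowed by (3.2).

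For a reference curve $\zeta_i$, consider the feedback

$$\begin{aligned}a_i&=\ddot\zeta_i-2(\dot z_i-\dot\zeta_i)-(z_i-\zeta_i),\\ F_i&=a_i\cdot(\cos\theta_i,\sin\theta_i),\qquad u_i=v_i^{-1}a_i\cdot(-\sin\theta_i,\cos\theta_i).\end{aligned}\tag{3.3}$$

**Theorem 3:** *Let $p\ge1$, $\eta\in(0,1)$ and $\varepsilon>0$. There exist $r,c>0$ such that for every $M>0$ there exist $L_0,R>0$ with the following property. Let $L\in(0,L_0]$, and let the plans on $\mathbb R_+$ be $M$-regular and $((1+\eta)L,r)$-sparse, with margin $2\varepsilon$. Then there are references $\zeta_i$, determined as in Theorem 1(a), such that every solution of (3.1), (3.3) that starts in the set (3.2) with*

$$|z_i(0)-\zeta_i(0)|+|\dot z_i(0)-\dot\zeta_i(0)|\le cL\quad\text{for all }i\tag{3.4}$$

*exists and satisfies (3.2) for all $t\ge0$. Furthermore,*

$$\|z_i-\gamma_i\|_2\le\varepsilon,\qquad v_i\ge\varepsilon,\qquad|F_i|\le M+\varepsilon,\qquad|u_i|\le(M+\varepsilon)/\varepsilon.\tag{3.5}$$

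*If the plans are $(1+\eta)L$-separated and $M$-coherent on $[0,1]$, one may take $\zeta_i=\gamma_i$ on $[0,1/2]$.*

**Discussion of Theorem 3:** In the setting of [8], the corridor is $\alpha_i(x)<y<\beta_i(x)$ and the speed set-point is $v_i^*$. A natural plan is

$$x=x_i(0)+v_i^*t,\qquad y=(1-s_i)\alpha_i(x)+s_i\beta_i(x),\qquad s_i\in(0,1).$$

Whenever these plans satisfy the hypotheses, every vehicle keeps its longitudinal speed within $\varepsilon$ of its own set-point for all time, however the corridors cross. Its distance from the planned position also stays below $\varepsilon$, so no delay accumulates.

## 4. Illustrative Applications

### 4.1. *Capacity of a Weaving Section*

Consider a road $\alpha(x)<y<\beta(x)$ of width $w=\beta-\alpha>0$, where $\alpha,\beta\in C^3(\mathbb R)$ and $|\alpha'|,|\beta'|<\tan\varphi$. Assume that $\alpha,\beta$ are constant on $(-\infty,\ell_0]$ and on $[\ell-\ell_0,+\infty)$, where $2\ell_0\le\ell$ and

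$$\ell_0\tan\varphi\ge\pi\max\{w(0),w(\ell)\}.\tag{4.1}$$

For $x\le0$ the road is divided into finitely many parallel entry ramps, and for $x\ge\ell$ into finitely many parallel exit ramps.

There are finitely many classes of vehicles. Class $j$ has an entry ramp, an exit ramp, a speed $v_j^*\in(0,v_{\max}\cos\varphi)$ and a flow

$$q_j=\sqrt p\,\nu(L)\,v_j^*w_j.$$

The fixed number $w_j>0$, called the *load*, is the width that this flow would fill at close packing. The corridor of the class consists of its two ramps and the section $0<x<\ell$. Its vehicles are numbered by $n\in\mathbb Z$.

The demand is *served with tolerance* $\varepsilon$ if some solution of (3.1) satisfies (3.2) for all $t\ge0$, and vehicle $n$ of class $j$ always satisfies

$$|x(t)-v_j^*(t-n/q_j)|\le\varepsilon,\qquad|\dot x(t)-v_j^*|\le\varepsilon.$$

**Theorem 4:** *Suppose that $\sum_jw_j<\min_xw(x)$ and that the total load on each ramp is less than the width of that ramp. Then, for every $\varepsilon>0$, the demand is served with tolerance $\varepsilon$ for all sufficiently small $L$. If one of these inequalities is strictly reversed, the demand is not served when $\varepsilon$ and $L$ are sufficiently small.*

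Thus only the ramps and the narrowest cross-section limit the flow, even if all vehicles must change sides and the classes have different speeds.

### 4.2. *Reconfiguration with Constant Stretch*

The next statement concerns discs in the free plane.

**Corollary 1:** *For every $k\ge1$ and $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $L>0$, and let $(P_i)$ and $(P_i')$ be $(1+\eta)L$-separated configurations with $d=\sup_i|P_i-P_i'|<\infty$. Then there is an $L$-separated fleet on $[0,1]$ with $z_i=P_i$ near $t=0$, $z_i=P_i'$ near $t=1$, and $|z_i^{(l)}|\le Cd$ for $l=1,\dots,k$.*

No smallness of $L$ is needed here. Take $k=2$ and rescale time. Under a speed bound $\bar v$ and an acceleration bound $\bar a$, reconfiguration then takes time $O(d/\bar v+\sqrt{d/\bar a})$, which is the order needed by a single disc. The lower bound of [5] shows that $\eta=0$ cannot be allowed.

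## 5. Proofs

We first solve the problem on $I=[0,1]$ with free initial and final states (Lemmas 1–3), and then prove a rearrangement lemma (Lemma 4).

A *convoy* consists of a closed disc $D$ of labels, a weight $m>0$, and a smooth map $Z:I\times D\to\mathbb R^2$ such that each $Z(t,\cdot)$ is injective with invertible differential. We use the following terms.

- Its *trajectories* are the curves $Z(\cdot,a)$.
- Its *tube* is the compact set $\{(t,Z(t,a)):t\in I,\ a\in D\}$.
- Its *mass* is $m\cdot\operatorname{area}(D)$.
- Its *density* at $(t,Z(t,a))$ is $m/|\det\partial_aZ(t,a)|$.

An *$\varepsilon$-refinement* of a convoy $Q$ is a finite family of convoys with two properties: their total mass is at least $1-\varepsilon$ times that of $Q$, and each of their trajectories is within $\varepsilon$ of a trajectory of $Q$ in $\|\cdot\|_k$.

We use Vitali's covering theorem in the following form. If almost every point of a bounded open set is the center of arbitrarily small discs of a given family, then finitely many disjoint discs of the family, contained in the set, cover all but an arbitrarily small fraction of its area. We say that these discs *exhaust* the set.

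**Lemma 1:** *Let $f,g$ be smooth positive functions on $I\times\mathbb R^2$. Consider finitely many convoys (the hosts) with disjoint tubes and density less than $f$. Consider one more convoy (the guest) of the form $Z_0(t,a)=\gamma(t)+a$, with density less than $g$. For every $\varepsilon>0$, the hosts and the guest have $\varepsilon$-refinements such that all resulting convoys have disjoint tubes and density less than $f+g$. The tubes that refine a host lie in the tube of that host.*

**Proof of Lemma 1:** We divide the hosts into small combs whose teeth are parallel to their motion relative to the guest. The guest moves into the gaps while a comb passes. Let $D_0$ and $m_0$ be the label disc and weight of the guest, and let $\varepsilon'>0$ be small compared with $\varepsilon$.

*Step 1: Nonzero relative velocities.* For each label $a$ of a host $Z$, the curve $\{\partial_tZ(t,a)-\dot\gamma(t):t\in I\}$ has zero area. By Fubini's theorem there are arbitrarily small $\xi\in\mathbb R^2$ such that almost every label of every host satisfies

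$$\partial_tZ(t,a)\ne\dot\gamma(t)+\xi\quad\text{for all }t\in I.$$

Call these labels good. Replace $\gamma(t)$ by $\gamma(t)+t\xi$, where $|\xi|<\varepsilon/2$ is so small that the guest still has density less than $g$.

We now work in the frame that moves with $\gamma$, so that the guest is at rest. Choose $\kappa>0$ with $m_0\le(1-2\kappa)g$ on $I\times D_0$.

*Step 2: Adapted coordinates.* Fix a host $(Z,D,m)$ and a good interior label $a_0$. Put

$$c(t)=Z(t,a_0),\qquad J(t)=\partial_aZ(t,a_0),\qquad\lambda=\frac1{|J^{-1}\dot c|},\qquad q(t)=\frac f{f+g}(t,c(t)).$$

Let $U(t)$ be the rotation with $Ue_1=\lambda J^{-1}\dot c$. These functions extend smoothly a little beyond $I$. Define

$$G(\tau,y)=c(\tau)+yJ(\tau)U(\tau)e_2,\qquad X(t,b)=G(t+\lambda(t)b_1,\,b_2).\tag{5.1}$$

Then $X(t,0)=c(t)$ and $\partial_bX(t,0)=J(t)U(t)$. Consequently, for all sufficiently small $h$, the following hold for $t\in I$ and $b\in B_h$:

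1. $X(t,\cdot)$ is injective on $B_h$ with invertible differential, and $X(t,B_h)\subset Z(t,B(a_0,(1+\varepsilon')h))$;
2. $\|X(\cdot,b)-c\|_k\le\varepsilon/2$;
3. $m/(q(t)|\det\partial_bX(t,b)|)<f+g$ at the point $(t,X(t,b))$;
4. $(1-2\kappa)g\le(1-\kappa)(1-q(t))(f+g)$ at the same point.

Indeed, properties 3 and 4 hold strictly at $b=0$, and $I$ is compact.

Exhaust the interior of each host's label disc by such discs $B(a_0,(1+\varepsilon')h)$. We obtain finitely many *zones* $\{(t,X(t,b)):t\in I,\ b\in B_h\}$. They are pairwise disjoint and lie in the tubes of their hosts. The zones are now fixed, and the constants in $O(\delta)$ below may depend on them.

*Step 3: The hosts.* Let $\delta>0$ be small, with $\delta<\varepsilon'h$ for every zone. Write $b_2=\delta(n+s)$ with $n\in\mathbb Z$ and $s\in[0,1)$. In each zone, give the labels with $|b|<(1-3\varepsilon')h$ and $s\ne0$ the weight $m$ and the trajectories

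$$t\mapsto X\big(t,(b_1,\ \delta(n+q(t)s))\big).\tag{5.2}$$

At each time this map is injective, and its density is less than $f+g$ by property 3. The curve (5.2) differs from $X(\cdot,b)$ by $O(\delta)$ in $\|\cdot\|_k$. Hence it is within $\varepsilon$ of $c$ for small $\delta$.

*Step 4: The guest.* For each zone choose a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ on $B_{(1-\varepsilon')h}$ and is supported in the interior of $B_h$. Set

$$S_t(b)=b+\delta\chi(b)q(t)(1-s)e_2.$$

As a function of $b_2$, the second component of $S_t$ has only upward jumps, and between them its derivative is at least $1-q(t)-O(\delta)>0$. Thus $S_t$ is injective. Since it is the identity outside $B_h$, it maps $B_h$ into itself.

Let $\Phi_t$ equal $X(t,\cdot)\circ S_t\circ X(t,\cdot)^{-1}$ in each zone and the identity elsewhere. This is an injective map of the plane. The guest label $a$ receives the weight $m_0$ and the trajectory $t\mapsto\Phi_t(a)$.

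These trajectories avoid (5.2). The points (5.2) have $X$-coordinates in $B_{(1-2\varepsilon')h}$, with second coordinate in an interval $(\delta n,\delta(n+q))$. If $S_t(b)\in B_{(1-2\varepsilon')h}$, then $\chi(b)=1$. The second coordinate of $S_t(b)$ is then $\delta(n+q+(1-q)s)$, which lies in none of those intervals.

Let $E$ be the union, over all zones, of the sets $\{X(t,b):t\in I,\ b\in B_h,\ b_2\in\delta\mathbb Z\}$. This set is compact. By (5.1) it lies on finitely many curves $G(\cdot,\delta n)$, so it has zero area. The map $(t,a)\mapsto\Phi_t(a)$ is smooth for $a\notin E$.

While a fixed point $a\notin E$ is in a zone, its coordinates $b(t)=X(t,\cdot)^{-1}(a)$ satisfy

$$G(t+\lambda(t)b_1(t),\,b_2(t))=a.$$

Since $G$ is a local diffeomorphism there, $b_2(t)$ is locally constant, and so is $s$. Differentiation in time therefore produces no negative power of $\delta$, and

$$\|\Phi_{(\cdot)}(a)-a\|_k=O(\delta)\quad\text{uniformly in }a\notin E.$$

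In a zone, $\det\partial_a\Phi_t\ge(1-q(t))(1-O(\delta))$. By property 4, the new density of the guest is at most $(1-\kappa)(1+O(\delta))(f+g)<f+g$. Outside the zones it is $m_0<g$.

Finally, exhaust by discs the open label sets of Step 3 and the set $\operatorname{int}D_0\setminus E$. Each disc defines a convoy. The fraction of mass lost is $O(\varepsilon')$, which is less than $\varepsilon$. □

Call a convoy *rigid* if it has weight $1$ and every $Z(t,\cdot)$ is an isometry.

**Lemma 2:** *For every $\varepsilon>0$, a convoy with density less than $1$ has an $\varepsilon$-refinement by rigid convoys whose tubes are disjoint and lie in its tube.*

**Proof of Lemma 2:** Fix an interior label $a_0$, define $c,J$ as above, and let $\varepsilon'>0$ be small. We have $|\det J|>m$ and

$$J(t)B_1=|\det J(t)|^{1/2}e^{W(t)}B_1,$$

where $W(t)$ is a smooth curve of symmetric matrices with trace zero. These matrices form a plane, in which a smooth curve has zero area. By adding a small constant matrix, we get a curve $\widetilde W$ that never vanishes and satisfies $e^{\widetilde W}B_1\subset(1+\varepsilon')e^WB_1$.

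The ellipse $e^{\widetilde W(t)}B_1$ has semi-axes $e^{\pm\omega(t)}$ with $\omega>0$. Both $\omega$ and the directions of the axes vary smoothly. Put $\sigma=2\sinh\omega$. The shear $H_tb=(b_1+\sigma(t)b_2,\,b_2)$ maps $B_1$ onto an ellipse with the same semi-axes, because $2+\sigma^2=2\cosh2\omega$. Hence there are smooth rotations $U(t)$ with $U(t)H_tB_1=e^{\widetilde W(t)}B_1$. It follows that, for all sufficiently small $h$,

$$c(t)+U(t)H_tB_{h'}\subset Z(t,B(a_0,h)),\qquad h'=\frac{\sqrt m\,h}{1+2\varepsilon'}.\tag{5.3}$$

Cut the open disc $|b|<(1-\varepsilon')h'$ into the strips $\delta n<b_2<\delta(n+1)$, and move strip $n$ by

$$t\mapsto c(t)+U(t)\big(b_1+\sigma(t)\delta n,\ b_2\big).$$

Each strip moves isometrically, and different strips never meet. The position differs from $c+UH_tb$ by $O(\delta)$, so it lies in the left-hand set of (5.3) when $\delta$ is small. The trajectory differs from $c$ by $O(h)$ in $\|\cdot\|_k$. The strips have total area $(1-O(\varepsilon'))m\pi h^2$.

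Exhaust the interior of $D$ by sufficiently small discs $B(a_0,h)$, and then exhaust the strips by discs. □

We call a construction on $I$ *local* if its output for vehicle $i$ is determined by the parameters and by the indices and input curves of the vehicles that start within a fixed distance of vehicle $i$. This distance must not depend on the fleet or on $L$. All speeds and corrections below are uniformly bounded, so finite compositions of local constructions are local.

**Lemma 3:** *Let $\kappa\in(0,1)$ and $K_1=2+12/\kappa$. For all $M,r>0$ there exist $\bar L,\Lambda>0$ with the following property. For $L\in(0,\bar L]$, a local construction assigns to every $M$-regular, $((1+\kappa)L,r)$-sparse fleet $(\gamma_i)$ on $I$ an $L$-separated, $\Lambda$-regular and $\Lambda$-coherent fleet $(z_i)$ with $\|z_i-\gamma_i\|_k\le K_1r$.*

**Proof of Lemma 3:** *Step 1: Initial convoys.* By the Arzelà–Ascoli theorem, there is a finite set of smooth curves such that every $M$-regular curve is within $r$, in $\|\cdot\|_k$, of a $\mathbb Z^2$-translate of one of them. Call these translates *templates*. Assign each plan to such a template by a fixed rule, and let $n_c$ be the number of plans assigned to template $c$.

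Put $\rho=12r/\kappa$. Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ on $B_\rho$ and supported in $B_{\rho+r}$. Define

$$m_c^0=\frac{(1+\kappa)n_c}{\nu(L)\pi\rho^2}.$$

Sparsity, applied to discs of radius $\rho+2r$, gives

$$\sum_cm_c^0\,\chi(z-c(t))\le\frac{(1+\kappa/4)^2}{1+\kappa}<1.$$

The number of templates with $\chi(z-c(t))\ne0$ is uniformly bounded. Let $m_c$ be the smallest multiple of $m_*$ that exceeds $m_c^0$, where $m_*>0$ is a small constant. Then

$$\sum_cm_c\,\chi(z-c(t))\le\vartheta<1.\tag{5.4}$$

The constants $m_*$ and $\vartheta$ do not depend on the fleet or on $L$. Since $m_c<1$, the weights range over a fixed finite set. Let $Q_c$ be the convoy $c(t)+a$, $a\in B_\rho$, with weight $m_c$.

*Step 2: Separation of the tubes.* Let $T_c=\{(t,z):t\in I,\ |z-c(t)|\le\rho+r\}$. Color the templates periodically with finitely many colors $1,\dots,N$, so that no set $T_{c'}$ meets two sets $T_c$ of the same color. Put

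$$g_0=\frac{1-\vartheta}{N+2},\qquad g_l(t,z)=g_0+\sum_{c\text{ of color }l}m_c\,\chi(z-c(t)).$$

By (5.4), $g_0+\dots+g_N<1$. Choose $\varepsilon>0$ with

$$(N+1)\varepsilon<r,\qquad(1-\varepsilon)^{N+2}(1+\kappa)>1.\tag{5.5}$$

We insert the colors one at a time. At stage $l$, for each template $c$ of color $l$, apply Lemma 1 with guest $Q_c$, with $f=g_0+\dots+g_{l-1}$ and with $g=g_l$. The hosts are the convoys already present whose tubes meet $T_c$.

By (5.5), all descendants of a convoy $Q_{c'}$ stay in $T_{c'}$. Hence no host is used twice at one stage. Since refined hosts stay in their old tubes, the different applications of Lemma 1 do not interfere. After stage $l$, all tubes are therefore disjoint and all densities are less than $g_0+\dots+g_l$. After stage $N$, apply Lemma 2 to every convoy.

*Step 3: Uniformity.* We claim that all convoys can be taken to be $\mathbb Z^2$-translates of members of a finite list that does not depend on the fleet or on $L$. Suppose that this holds before stage $l$. An application of Lemma 1 involves one guest, a set of hosts meeting $T_c$, and the values of $f,g$ on a fixed bounded neighborhood of $T_c$. Up to translation, there are finitely many possibilities for these data. Fix one output for each possibility. This proves the claim by induction, and Lemma 2 is handled in the same way.

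With these choices, the descendants of $Q_c$ depend only on the weights $m_{c'}$ of templates within a bounded distance of $c$. Finiteness also gives a constant $d_0>0$ such that every final disc has radius at least $d_0$, and any two final discs always have distance at least $d_0$.

*Step 4: The vehicles.* Fill each rigid disc with a hexagonal lattice of spacing $L$ that moves with it. For small $L$, each disc contains at least $(1-\varepsilon)\nu(L)$ lattice points per unit area. By (5.5), the descendants of $Q_c$ contain at least

$$(1-\varepsilon)^{N+2}\nu(L)\,m_c\pi\rho^2\ge n_c$$

points. Assign the vehicles of template $c$ to these points by a fixed rule, in the order of their indices. This construction is local. The resulting fleet is $L$-separated if $L\le d_0$, and its error is at most $r+\rho+r=K_1r$.

Regularity follows from finiteness of the list. Coherence within one disc follows from rigidity. Coherence between different discs follows from regularity and the distance bound $d_0$. □

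The next lemma needs room to expand, but its cost does not depend on the number of vehicles.

**Lemma 4:** *There are constants $K_0\ge1$ and $C_0$, depending only on $k$, with the following property. Let $(P_i)$ and $(P_i')$ be $L$-separated configurations in $[-a,a]^2$ with the same indices. There is a smooth $L$-separated motion on $I$ from $(P_i)$ to $(P_i')$ that is constant near both ends, stays in $[-K_0a,K_0a]^2$, and has derivatives of orders $1,\dots,k$ bounded by $C_0a$.*

**Proof of Lemma 4:** By scaling, let $a=1$. If $L>3$ there is at most one point, so assume $L\le3$. A *move* sends all points along straight segments with a common smooth step as time profile. Its *length* is the length of the longest segment.

In one move, dilate $(P_i)$ by the factor $6$. In a second move, send each point to a nearest point of $3L\mathbb Z^2$. During the second move, distances are at least $6L-3\sqrt2L>L$. Do the same for $(P_i')$; those two moves will be run backward at the end.

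The resulting grid points lie in $[-11,11]^2$. They therefore lie in a square array of $2^m\times2^m$ grid points with $3L2^m\le62$. After adding dummy points, it remains to realize an arbitrary permutation of this array.

The theorem of Beneš [1] states that every permutation of $\{0,1\}^d$, $d\ge1$, is a product of $2d-1$ permutations, where factors $j$ and $2d-j$ change only digit $j$, for $j=1,\dots,d$. Apply it to the $2m$ binary digits of the column and row numbers.

A factor belonging to column digit $l\in\{0,\dots,m-1\}$ exchanges some pairs of points that differ by $3L2^le_1$. We realize it in three moves:

1. The points that must go right step up by $L$, and those that must go left step down by $L$.
2. The two groups translate horizontally by $3L2^l$ and $-3L2^l$, respectively.
3. They step back into their rows.

During the first and third moves, points in the same column are at least $3L-2L=L$ apart. During the second move, all points lie on the lines $y\in L\mathbb Z$, and points on the same line have the same velocity. Separation is therefore preserved. Row digits are treated in the same way, and the whole motion stays in a fixed square.

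Let $d_1,d_2,\dots$ be the lengths of the nontrivial moves. There are at most four initial and final moves, of bounded length. There are at most four translations of each length $3L2^l\le62\cdot2^{l-m}$, and at most $8m$ side steps of length $L\le21\cdot2^{-m}$. Hence both $\max_jd_j$ and

$$\Sigma=\sum_jd_j^{1/k}$$

are bounded independently of $m$. Give move $j$ the duration $d_j^{1/k}/\Sigma$. Its derivative of order $l\le k$ is then at most a constant times $\Sigma^ld_j^{1-l/k}$, which is bounded. □

**Proof of Theorem 2:** We first open gaps that divide the vehicles into tiny groups near each end of $I$. We then apply Lemma 3 with an error much smaller than these gaps. What remains is a rearrangement within each group, which Lemma 4 provides.

Define $\kappa$ by $(1+\kappa)^3=1+\eta$, and put $L_j=(1+\kappa)^jL$ for $j=1,2,3$. Choose $\mu\in(0,1/4]$, an integer $n$ and $\tau\in(0,1/24]$ with

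$$(1-\mu)^3(1+\kappa)\ge1,\qquad n\ge8K_0/\mu,\qquad e^{2M\tau}-1\le\mu^2/6.\tag{5.6}$$

We will then choose small numbers $h$, $r'$, $\sigma$ and $L_0$, in that order. The letter $C$ denotes constants that depend only on $k,\eta,M$. We describe the modifications near $t_0=1/6$; those near $5/6$ are obtained by reversing time.

*Step 1: Opening gaps.* Let $\psi_h:\mathbb R\to\mathbb R$ contract each interval $[jh,(j+1)h)$ toward its midpoint by the factor $1-\mu$. Let $\Psi$ apply $\psi_h\circ\psi_{h/n}$ to both coordinates of the plane.

Call the squares of the grid of spacing $h$ *blocks*. The map $\Psi$ sends each block into the concentric square of side $(1-\mu)h$. The image is an $n\times n$ array of squares, called *cells*. They have side $(1-\mu)^2h/n$ and are separated by gaps of width

$$g=\mu(1-\mu)h/n.$$

For $s\in[0,1]$ let $\Psi_s=(1-s)\mathrm{id}+s\Psi$. The function $\psi_h(x)-(1-\mu)x$ is non-decreasing. It follows that

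$$|\Psi_sP-\Psi_sP'|\ge(1-\mu)^2|P-P'|,\tag{5.7}$$

and that $|\Psi_sP-\Psi_sP'|\ge s\mu h$ when $P,P'$ lie in different blocks.

Put $P_i=\gamma_i(t_0)$ and $D_i(t)=\gamma_i(t)-P_i$. Let $i^*$ be the smallest index for which $P_{i^*}$ lies in the block of $P_i$. Coherence, Gronwall's inequality and (5.6) give

$$|D_i(t)-D_j(t)|\le\frac{\mu^2}6|P_i-P_j|\quad\text{for }|t-t_0|\le2\tau.\tag{5.8}$$

Let $s(t)\in[0,1]$ be smooth, equal to $1$ for $|t-t_0|\le\tau$ and to $0$ for $|t-t_0|\ge2\tau$. Define

$$\tilde\gamma_i(t)=\Psi_{s(t)}P_i+(1-s(t))D_i(t)+s(t)D_{i^*}(t),\tag{5.9}$$

and make the corresponding change near $5/6$. Coherence gives $\|\tilde\gamma_i-\gamma_i\|_k\le Ch$. For $h\le1$, the new fleet is $C$-regular.

We check separation for $|t-t_0|\le2\tau$. Let $A=|\Psi_sP_i-\Psi_sP_j|$. By (5.7), $|P_i-P_j|\le2A$. If the blocks are equal, then $i^*=j^*$. If they differ, then $|P_{i^*}-P_{j^*}|\le|P_i-P_j|+3h$ and $sh\le A/\mu$. In both cases, (5.8) shows that the sums of the last two terms of (5.9) for $i$ and $j$ differ by at most $(\mu^2/3+\mu/2)A\le\mu A$. Hence

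$$|\tilde\gamma_i(t)-\tilde\gamma_j(t)|\ge(1-\mu)^3|P_i-P_j|\ge L_2.$$

Thus $(\tilde\gamma_i)$ is $L_2$-separated on both end thirds of $I$, and it equals $(\gamma_i)$ on the middle third.

For $|t-t_0|\le\tau$, all vehicles of a block translate together by $D_{i^*}(t)$. Define the *yard* of an occupied block as the concentric square of side $(1-\mu/2)h$, translated in the same way. Suppose that the centers of two blocks differ by $mh$ in the maximum norm, where $m\ge1$. Then $|P_{i^*}-P_{j^*}|\le3mh$. By (5.8), their yards have distance at least

$$mh(1-\mu^2/2)-(1-\mu/2)h\ge\mu h/4.\tag{5.10}$$

*Step 2: Sparsity at an arbitrarily fine scale.* Fix a smooth $\chi:I\to[0,1]$ that vanishes outside $[1/4,3/4]$ and equals $1$ on $[1/3,2/3]$. Put $\rho=3r/\kappa$. We claim that, for any given $r'\in(0,r]$ and all small $L$, there is a local choice of offsets $\xi_i\in B_\rho$ for which

$$\Gamma_i(t)=\tilde\gamma_i(t)+\chi(t)\xi_i$$

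is $(L_1,r')$-sparse.

Let $\sigma\in(0,r]$, let $\Xi=\sigma\mathbb Z^2\cap B_\rho$, and let $N=\#\Xi$. Using templates as in Lemma 3, divide the vehicles into finite groups whose curves $\tilde\gamma_i$ are uniformly within $\sigma$ of each other. The number of groups that enter a disc of radius $\rho+r$ at a given time is bounded independently of the fleet and of $L$.

In each group $\mathcal G$, assign the elements of $\Xi$ cyclically in the order of the indices. Each offset is then used at most $\#\mathcal G/N+1$ times. Therefore

$$\#\{i:\Gamma_i(t)\in B(z,r')\}\le\frac1N\sum_{\xi\in\Xi}\#\{i:\tilde\gamma_i(t)+\chi(t)\xi\in B(z,r'+\sigma)\}+N',\tag{5.11}$$

where $N'$ does not depend on $t$, $z$, $L$ or the fleet.

On the end thirds, (F1) bounds the first term on the right of (5.11) by

$$\nu(L_2)\pi(r'+\sigma+L_2)^2.$$

On the middle third, $\chi=1$ and $\tilde\gamma_i=\gamma_i$. Only vehicles in $B(z,\rho+2r)$ contribute, and there are at most $\nu(L_3)\pi(\rho+3r)^2=\nu(L_2)\pi\rho^2$ of them. Each contributes for at most $\pi(r'+2\sigma)^2/\sigma^2$ offsets, while $N\ge\pi(\rho-\sigma)^2/\sigma^2$. The first term is therefore at most

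$$\nu(L_2)\pi(r'+2\sigma)^2\frac{\rho^2}{(\rho-\sigma)^2}.$$

We have $\nu(L_1)=(1+\kappa)^2\nu(L_2)$, and $\nu(L_2)\to\infty$ as $L\to0$. Taking first $\sigma$ and then $L$ small makes (5.11) at most $\nu(L_1)\pi r'^2$. The claim follows from (F3).

The fleet $(\Gamma_i)$ is regular, with a constant that does not depend on the plans or on $L$. For small $L$, Lemma 3 gives an $L$-separated fleet $(\hat z_i)$ with

$$\|\hat z_i-\Gamma_i\|_k\le K_1r'.\tag{5.12}$$

*Step 3: Exact connection.* Set $z_i=\tilde\gamma_i$ on $[0,t_0-\tau]$, and $z_i=\hat z_i$ on $[t_0+\tau,\,5/6-\tau]$. We must connect these motions.

On $[t_0-\tau,t_0+\tau]$ we have $\Gamma_i=\tilde\gamma_i$. Work in the translating frame of a block. There $\tilde\gamma_i$ is the fixed point $\Psi P_i$, while $\hat z_i$ becomes $y_i=\hat z_i-D_{i^*}$. By (5.12), $\|y_i-\Psi P_i\|_k\le K_1r'$ on this interval.

Require $K_1r'\le g/4$, and enlarge each cell by $g/4$ on every side. The enlarged cells have side at most $h/n$ and mutual distances at least $g/2$. The points $\Psi P_i$ and $y_i(t)$ lie in the same enlarged cell.

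Divide $[t_0-\tau,t_0]$ into $n^2$ equal intervals, one for each cell of the block. During the interval of a given cell, perform three operations of equal duration.

1. Translate the columns of cells to its left and right away from it by $\mu h/8$, and likewise the rows above and below it. Use a smooth step, and let all vehicles move with their cells.
2. Apply Lemma 4, with $a=h/(2n)$, to take the vehicles of the given cell from the points $\Psi P_i$ to the points $y_i(t_0)$. Both configurations are $L$-separated.
3. Reverse the translations.

The translations never bring two enlarged cells closer than $g/2$. They stay inside the yard, which extends $\mu h/4$ beyond the square of side $(1-\mu)h$, because $\mu h/8+g/4\le\mu h/4$.

By (5.6), the second operation stays within $\mu h/16$ of the center of the given cell in the maximum norm, and hence inside the yard. Meanwhile the other enlarged cells are at least $\mu h/8$ from that center. Together with (5.10), this proves $L$-separation when $L\le\min\{g/2,\mu h/16\}$. All blocks are treated simultaneously. Since $n$ and $\tau$ do not depend on $h$,

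$$\|z_i-\tilde\gamma_i\|_k\le Ch\quad\text{on }[t_0-\tau,t_0].$$

On $[t_0,t_0+\tau]$, put

$$z_i(t)=D_{i^*}(t)+y_i(\phi(t)),$$

where $\phi$ is a fixed smooth map of this interval into itself, equal to $t_0$ near $t_0$ and to the identity near $t_0+\tau$. Two vehicles of the same block have the relative position $\hat z_i(\phi(t))-\hat z_j(\phi(t))$, so they are $L$-separated. Vehicles of different blocks lie in different yards. On this interval $\|z_i-\tilde\gamma_i\|_k\le Cr'$.

The formulas agree near all junctions, so $z_i$ is $C^{k+1}$. Choose $h$ so that all the bounds $Ch$ are at most $r$. Next choose $r'\le r$ so that $K_1r'\le\min\{r,g/4\}$ and $Cr'\le r$. Finally choose $\sigma$ and $L_0$. We obtain

$$\|z_i-\gamma_i\|_k\le\big(2+3\|\chi\|_k/\kappa\big)r,$$

and $z_i=\gamma_i$ outside $[1/12,11/12]$. Every step is local, so the whole construction is local. □

**Proof of Theorem 1:** Define $\kappa$ by $(1+\kappa)^2=1+\eta$. For each integer $j\ge0$, apply Lemma 3 on $[j,j+1]$, with $(1+\kappa)L$ in place of $L$. This gives a $(1+\kappa)L$-separated, $\Lambda$-regular and $\Lambda$-coherent fleet $(z_i^j)$ with $\|z_i^j-\gamma_i\|_k\le K_1r$. Under the hypothesis of (b), take $z_i^0=\gamma_i$ instead.

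Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$ and equal to $1$ on $[1/6,5/6]$. Define

$$\bar\gamma_i(t)=\gamma_i(t)+\chi(t-j)\big(z_i^j(t)-\gamma_i(t)\big),\qquad t\in[j,j+1].$$

The error $\|\bar\gamma_i-\gamma_i\|_k$ is at most $r$ times a constant that depends only on $k$ and $\eta$. The fleet $(\bar\gamma_i)$ is $M'$-regular for some $M'\ge\max\{M,\Lambda\}$ that does not depend on the plans or on $L$. By (F2), it is $((1+\kappa)L,(1+K_1)r)$-sparse.

On the first third of $[j+\frac12,j+\frac32]$ it equals $(z_i^j)$, and on the last third it equals $(z_i^{j+1})$. Theorem 2 therefore applies on each of these intervals, with the same parameters $\kappa$, $M'$ and $(1+K_1)r$. In particular, one value of $L_0$ serves all $j$.

Let $z_i=z_i^0$ on $[0,\frac12]$, and let $z_i$ be the curve given by Theorem 2 on each $[j+\frac12,j+\frac32]$. Near $j+\frac12$, both adjacent pieces equal $z_i^j$. Hence the fleet is $C^{k+1}$ and $L$-separated on $\mathbb R_+$, and (2.3) and (b) hold.

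The piece on $[j+\frac12,j+\frac32]$ is obtained by local constructions from the plans on $[j,j+2]$. Since their speeds are at most $M$, this gives (a). □

**Proof of Theorem 3:** Let $(1+\kappa)^2=1+\eta$. In the coordinates $(x,\sqrt p\,y)$, apply Theorem 1 with $k=2$, with $\kappa$ in place of $\eta$, and with $(1+\kappa)L$ in place of $L$. Choose $r$ with $Kr\le\varepsilon/2$. Since $p\ge1$, we obtain references with $\|\zeta_i-\gamma_i\|_2\le\varepsilon/2$, whose mutual distances in the metric of (3.2) are at least $(1+\kappa)L$.

While $v_i>0$, equations (3.1), (3.3) give $\ddot z_i=a_i$. The error $e=z_i-\zeta_i$ thus solves $\ddot e+2\dot e+e=0$, that is,

$$e(t)=\exp(-t)\big((1+t)e(0)+t\dot e(0)\big).$$

By (3.4), $|e|,|\dot e|\le cL$ and $|\ddot e|\le3cL$. Take $c=\kappa/(4\sqrt p)$, and reduce $L_0$ so that $3cL_0\le\varepsilon/2$. Then $\|z_i-\gamma_i\|_2\le\varepsilon$ and $d_{i,j}\ge(1+\kappa/2)L$.

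The margin of the plans gives the other constraints in (3.2), as well as $v_i\ge\varepsilon$. Hence the solution extends to all $t\ge0$. The input bounds follow from $|a_i|\le M+\varepsilon$. The last assertion is Theorem 1(b). □

**Proof of Theorem 4:** *Sufficiency.* Move all road boundaries and ramp edges inward by a small constant, so that the strict inequalities persist. We construct plans in this narrowed geometry, and keep the notation $\alpha,\beta,w$. As in [2], we pass through a uniformly distributed intermediate position.

Write $y=(\alpha+\beta)/2+sw/2$ with $s\in[-1,1]$, and let $W=\sum_jw_j$. Choose a random class $j$ with probability $w_j/W$. Given $j$, choose $s_0$ uniformly in its entry ramp. The density $f_0$ of $s_0$ satisfies

$$2W\sup f_0/w(0)<1,$$

because the left side is the largest ratio of load to width among the entry ramps.

Let $\xi$ be a random point of the unit sphere in $\mathbb R^3$ with height $s_0$ and independent uniform longitude. Let $\omega$ be an independent uniform point of the sphere. Let $\omega(u)$, $u\in[0,1]$, be the shortest arc from $e_3$ to $\omega$, traversed at constant speed. Put $s(u)=\xi\cdot\omega(u)$.

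By Archimedes' theorem, the projection of a uniform point of the sphere onto any axis is uniform on $[-1,1]$. The law of $\xi$ is therefore at most $2\sup f_0$ times the uniform law. Consequently:

- $s(0)=s_0$ and $|s^{(l)}|\le\pi^l$ for all $l\ge1$;
- each $s(u)$ has density at most $\sup f_0$;
- given $j$, the value $s(1)$ is uniform on $[-1,1]$.

Make the same construction from the exit ramps. Given $j$, both constructions end at a uniform value, so they can be coupled to end at the same value.

Define a random lateral profile $y(x)$ as follows. Follow the first construction on $[0,\ell_0]$, using a smooth step $u(x)$ with $u'<2/\ell_0$. Follow the second one backward on $[\ell-\ell_0,\ell]$ in the same way. Keep $s$ constant elsewhere.

On the two end zones, (4.1) bounds $|y'|$ by a constant less than $\tan\varphi$. Between them, $y'$ is a convex combination of $\alpha'$ and $\beta'$. The profiles have uniformly bounded derivatives up to order three. Plans that follow them with longitudinal speed $v_j^*$ thus have a uniform positive margin in the original corridors. Reduce $\varepsilon$ so that this margin is at least $2\varepsilon$.

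There is a constant $\vartheta<1$ such that, for every $x$, the law of $y(x)$ has density at most $\vartheta/W$. Choose $\eta\in(0,1)$ with $\vartheta<(1+\eta)^{-2}$, and let $r$ be given by Theorem 3. Let $E$ be the ellipse $x^2+py^2\le r^2$. Choose a compactly supported Lipschitz function $\chi\ge\mathbf 1_E$ with $\vartheta\int\chi<(1+\eta)^{-2}\operatorname{area}(E)$. For all $z$,

$$W\,\mathbb E\int_{\mathbb R}\chi\big((x,y(x))-z\big)\,dx\le\vartheta\int\chi.\tag{5.13}$$

The integral on the left is a Lipschitz function of the profile in the supremum norm, uniformly in $z$. The profiles form a precompact set. We may therefore replace the law of each class by the uniform law on a list of $N$ of its profiles, with an arbitrarily small change in (5.13), uniformly in $z$.

Assign these profiles cyclically to the vehicles of the class, whose planned longitudinal positions are $v_j^*(t-n/q_j)$. Vehicles that use the same list entry have longitudinal spacing $N/(\sqrt p\,\nu(L)w_j)$. Hence

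$$\frac1{\sqrt p\,\nu(L)}\sum_i\chi(\gamma_i(t)-z)$$

is a Riemann sum for the modified left side of (5.13). It converges uniformly in $(t,z)$ as $L\to0$. Since $\operatorname{area}(E)=\pi r^2/\sqrt p$, every translate of $E$ contains at most $\nu((1+\eta)L)\pi r^2$ planned positions when $L$ is small. By (F3), Theorem 3 applies and the demand is served.

*Necessity.* Suppose that $W>w(x_0)$ and that the demand is served. For $a>\varepsilon$, the strip $|x-x_0|\le a$ contains at least $2(a-\varepsilon)\sqrt p\,\nu(L)w_j-1$ vehicles of class $j$. They lie in a rectangle with sides $2a$ and $w(x_0)+2a\tan\varphi$. Inequality (2.2), in the coordinates $(x,\sqrt p\,y)$, gives

$$(1-\varepsilon/a)W\le w(x_0)+2a\tan\varphi+O(L)$$

for fixed $a$. This is impossible if first $a$, and then $\varepsilon$ and $L$, are small. For an overloaded ramp, apply the same count to a rectangle in that ramp. □

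**Proof of Corollary 1:** Let $\gamma_i(t)=P_i+\chi(t)(P_i'-P_i)$, where $\chi$ is a smooth step that is constant on both end thirds of $I$. If $d\le\eta L/2$, this fleet is already $L$-separated.

Otherwise, let $M=\|\chi\|_{k+1}$ and $r=2$, and take $K$ and $L_0\le1/2$ from Theorem 2. Use $d'=\max\{d,L/L_0\}$ as the unit of length. The fleet is then $M$-regular, and it is $((1+\eta)L,2)$-sparse by (F1) and (F2). It is at rest and $(1+\eta)L$-separated on both end thirds.

Theorem 2 gives the required motion. In the original units, its derivatives of orders $1,\dots,k$ are at most $(M+2K)d'$, and $d'\le2d/(\eta L_0)$. □

## 6. Conclusions

For sufficiently small identical vehicles, a density bound at each instant is enough to follow arbitrary regular plans without collisions for all time, and the critical density is that of hexagonal packing. The vehicle size need not shrink with the horizon or with the number of vehicles, and only finite preview and finite range are required. For the bicycle model this gives safe closed-loop solutions with bounded inputs and no halting, as well as the small-vehicle capacity of sufficiently long weaving sections.

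Three questions remain open here: a useful explicit value of $L_0$, the sharp condition for vehicles of different sizes, and whether similar performance is possible using only the relative measurements available to the controllers of [8].
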